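\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hrul}{\par\noindent\rule[0.5ex]{\columnwidth}{1pt}\par}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\ }

\begin{document}
\title{A First Order Algorithm with the Optimal Convex Complexity\\ on Pseudoconvex Composite Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We seek $\epsilon$-stationary points of $f+h$, where $\nabla f$ is $L$-Lipschitz and $h$ is convex with a domain of diameter at most $D$. Sim proved that a modified FISTA takes $\Oh(\epsilon^{-2})$ iterations in general and $\Oh(\epsilon^{-2/3})$ when $f$ is convex. In the convex case the optimal order is known to be $\epsilon^{-1/2}$. We show that this order does not require convexity. Our randomized algorithm keeps the general bound $\Oh(\epsilon^{-2})$, and its expected complexity drops to $\Oh(\gamma^{-1}\sqrt{LD/\epsilon})$ whenever the objective is pseudoconvex with a modulus $\gamma>0$, which need not be known. The best previous exponent for such objectives was $2/3$. A lower bound for all randomized algorithms shows that the complexity of the class is $\Theta(\min\{\sqrt\kappa/\gamma,(\kappa/\gamma)^{2/3}\})$, where $\kappa=LD/\epsilon$, for all $\gamma\ge\kappa^{-2}\ln^3\kappa$. For smaller $\gamma$ it is $\kappa^2$ up to a factor $\ln^2\kappa$.
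\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\phi=f+h$, where $f$ has an $L$-Lipschitz gradient and $h$ is convex with a domain of diameter at most $D$. We look for a point $y$ and a vector $v\in\nabla f(y)+\partial h(y)$ with $\|v\|\le\epsilon$, and we write $\kappa=LD/\epsilon$. One would like a method that does this for every $f$ and speeds up by itself on easier instances. Following \cite{GL,LMS}, Sim \cite{Sim} gave such a variant of FISTA \cite{BT}. The main theorem of \cite{Sim} bounds its iteration count by $\Oh(\epsilon^{-2})$ in general and by $\Oh(\epsilon^{-2/3})$ when $f$ is convex.

For convex $f$ the optimal exponent is $1/2$. It was reached up to a logarithm in \cite{Nes12} and exactly in \cite{KF,LPR,LOZ}; see \cite{CDHS2} for the lower bound and \cite{PSMZP} for other norms. Kong \cite{Kong} and Lan, Ouyang and Zhang \cite{LOZ} give parameter-free methods that also cover nonconvex $f$, for which their bounds have order $\epsilon^{-2}$. Between these cases lie the quasar-convex functions, which satisfy $\ip{\nabla f(y)}{y-y^*}\ge\gamma[f(y)-f(y^*)]$ for a minimizer $y^*$. Their values can be minimized at the accelerated rate \cite{HSS,WW}, and Mart\'inez-Rubio \cite{MR25} extended this to constrained problems, up to logarithms. Appending gradient steps gives stationarity with exponent $2/3$, as Jin \cite{Jin} showed in the unconstrained case. The usual route from $2/3$ to $1/2$ is to add a quadratic to the objective. Both \cite{Jin} and \cite{MR25} point out that this destroys the structure of such nonconvex classes.

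In this paper we reach the exponent $1/2$ without convexity. We call $\phi$ \emph{$\gamma$-pseudoconvex} if
\[
\phi(u)\le\phi(y),\quad v\in\nabla f(y)+\partial h(y)\quad\Longrightarrow\quad\ip{v}{y-u}\ge\gamma[\phi(y)-\phi(u)].
\]
The class contains all convex $\phi$, even those with nonconvex $f$. It also contains convex-over-concave fractional programs, the tilted-convex problems of \cite{MR22}, and the minimization of any smooth quasiconvex function over a compact convex set that contains none of its critical points. Without being told $\gamma$, our algorithm makes
\begin{equation}\label{eq:headline}
\Oh\Big(1+\min\Big\{\frac{\sqrt\kappa}{\gamma},\ \Big(\frac\kappa\gamma\Big)^{2/3},\ \kappa^2\Big\}\Big)
\end{equation}
oracle calls in expectation, and the last term is valid for every instance (Theorem \ref{thm:main}). Thus the fast case of Sim's theorem holds under a weaker hypothesis and with a smaller exponent. The new term in \eqref{eq:headline} is the first one. As far as we know, the best earlier exponent for this class was the $2/3$ inherited from quasar-convexity. We also prove that \eqref{eq:headline} is optimal jointly in $\kappa$ and $\gamma$, apart from a factor $\ln^2\kappa$ in the last term (Theorem \ref{thm:lower}). In particular, pseudoconvexity without a bound on the modulus does not improve the exponent $2$ for composite problems.

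The algorithm adds no regularization that changes the problem. It approximately minimizes $\phi$ on a sequence of shrinking balls, and a restriction to a ball preserves $\gamma$-pseudoconvexity. The shrinking argument is in the spirit of Ekeland's principle \cite{Eke} and of the fixed-dimensional trapping methods of \cite{Vav,BM}. Exact minimization over balls under generalized convexity is studied in \cite{GLQR}. Our inner solver combines three known devices: the exponential mixing times of \cite{Even}, applied to quasar-convex functions in \cite{WW}; the passage to the Moreau envelope in \cite{MR25}; and multilevel estimation of proximal points \cite{Asi}. The lower bound uses the random rotation argument of \cite{WS,CDHS1}, applied to a new multiscale version of the classical maximum of coordinates \cite{NY}.

Section \ref{sec:problem} states the problem and the algorithm, and Section \ref{sec:prelim} collects auxiliary results. Section \ref{sec:main} proves the upper bound, and its subsection proves the lower bound. Section \ref{sec:conclusion} concludes.

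\subsection{Notations and facts}

We write $B(c,r)$ for the closed Euclidean ball and $P_S$ for the projection onto a closed convex set $S$. The resolvent of $h$ is $\prox_{th}(y)=\operatorname{argmin}_w\{h(w)+\|w-y\|^2/(2t)\}$. Projections and resolvents are nonexpansive. From now on, $\Oh(\cdot)$ hides absolute constants only.

Let $t$ be exponentially distributed with mean $\theta$, and let $\varphi$ have a bounded continuous derivative on $[0,\infty)$. Integration by parts gives
\begin{equation}\label{eq:exp}
\E\,\varphi(t)-\varphi(0)=\theta\,\E\,\varphi'(t).
\end{equation}

\section{An Optimization Problem and a Shrinking Ball Algorithm}\label{sec:problem}

Our setting is that of \cite{Sim}:
\begin{equation}\label{eq:P}
\phi^*=\min_{y\in\R^n}\ \phi(y):=f(y)+h(y).
\end{equation}
Here $h$ is proper, lower semicontinuous and convex, and $X=\operatorname{dom}h$ is compact with diameter at most $D$. The gradient of $f$ is $L$-Lipschitz on a closed convex set $\Omega\supseteq X$. With $\ell_f(u;w)=f(w)+\ip{\nabla f(w)}{u-w}$, we therefore have
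\begin{equation}\label{eq:smooth}
|f(u)-\ell_f(u;w)|\le\tfrac L2\|u-w\|^2\qquad(u,w\in\Omega).
\end{equation}
Let $\underline m\in[0,L]$ be the least number with $f(u)-\ell_f(u;w)\ge-\frac{\underline m}2\|u-w\|^2$ on $\Omega$. We put $\partial\phi=\nabla f+\partial h$. A pair $(y,v)$ with $v\in\partial\phi(y)$ and $\|v\|\le\epsilon$ is an \emph{$\epsilon$-approximate solution}.

An \emph{oracle call} at $(y,t)$, with $t>0$, returns $h(y)$ and $\prox_{th}(y)$, together with $f(y)$ and $\nabla f(y)$ if $y\in\Omega$. An iteration of the algorithm in \cite{Sim} takes $\Oh(1)$ calls.

\begin{definition}
Let $\gamma\in(0,1]$ and $\delta\ge0$. We say that $\phi$ is \emph{$(\gamma,\delta)$-pseudoconvex} if
\begin{equation}\label{eq:pc}
\ip{v}{y-u}\ge\gamma[\phi(y)-\phi(u)-\delta]
\end{equation}
for all $u,y\in X$ with $\phi(u)\le\phi(y)$ and all $v\in\partial\phi(y)$. If $\delta=0$, we say that $\phi$ is $\gamma$-pseudoconvex.
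\end{definition}

Fix $\lambda=1/(8L)$. For $y\in\R^n$, let
\[
w_0=P_\Omega(y),\qquad w_{j+1}=\prox_{\lambda h}(y-\lambda\nabla f(w_j)).
\]
Draw an integer $J\ge0$ with $\Pr(J\ge j)=2^{-j}$, and set
\begin{equation}\label{eq:est}
q(y)=w_1,\qquad \hat p(y)=w_1+\sum_{j=1}^{J}2^j(w_{j+1}-w_j).
\end{equation}
This takes two gradients and two resolvents on average. For $y\in X$, the point $q(y)$ is the usual proximal gradient step. All random draws below are independent.

The inner solver takes a center $c\in X$, a radius $r>0$, a margin $\rho\in(0,r/2]$, an accuracy $\tau\in(0,r^2/\lambda]$ and an integer $K\ge1$.

\hrul
\centerline{\textbf{Procedure Ball$(c,r,\rho,\tau,K)$}}
\hrul
\step{Initialization.} Set $x_0=z_0=c$ and $\theta=\sqrt{\lambda\tau}/(48r)$. Perform Steps 1--3 for $k=0,\dots,K-1$.
\step{Step 1.} Draw an exponential variable $t_k$ with mean $\theta$, and set $y_k=z_k+e^{-t_k}(x_k-z_k)$.
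\step{Step 2.} Compute
\[
q_k=q(y_k),\qquad x_{k+1}=\hat p(y_k),\qquad z_{k+1}=P_{B(c,r)}\Big(z_k+\frac{x_{k+1}-y_k}{9\theta}\Big).
\]
\step{Step 3.} If $q_k$ or $x_{k+1}$ lies outside $B(c,r+\rho)$, abort the loop.
\step{Output.} Return a point of least $\phi$-value among $c$ and the computed $q_k$ that lie in $B(c,r+\rho)$.
\hrul

For $\xi>0$ and an integer $N\ge 1$, the operation \textbf{Reduce}$(\xi,N)$ updates the current point $c$ as follows. Let $I$ be the least nonnegative integer with $2^I\xi\ge4LD^2$. For $i=I,I-1,\dots,1$, replace $c$ by
\[
\text{Ball}\big(c,\,3D,\,D,\,2^{i-2}\xi,\,\lceil N/i^2\rceil\big).
\]

\hrul
\centerline{\textbf{Algorithm SB}}
\hrul
\step{Initialization.} Given $L$, $D$, $\epsilon$ and $y_{\rm in}\in X$, set $c=q(y_{\rm in})$ and $N=256+\lceil\sqrt\kappa\,\rceil$.
\step{Step 1.} Set $\bar r=N\epsilon/(9L)$. Apply Reduce$(\epsilon\bar r/2,N)$ and then Reduce$(\epsilon D/8,N)$.
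\step{Step 2.} Set $r_0=D$ and $H_0=\epsilon D/8$. For $j=1,2,\dots$, as long as $r_{j-1}>\bar r$, compute
\begin{gather*}
\eta_j=\frac1{100j^2},\qquad r_j=\frac{r_{j-1}}{2+\eta_j},\qquad H_j=\frac{H_{j-1}}2+\eta_j\epsilon r_j+\frac{\epsilon\bar r}{24},\\
w=\text{Ball}\big(c,\,r_j,\,\eta_jr_j,\,\eta_j\epsilon r_j,\,\lceil\eta_j^4N\rceil\big),
\end{gather*}
and replace $c$ by $w$ if $\phi(w)\le\phi(c)-H_{j-1}/2$.
\step{Step 3.} Repeat the following $N$ times. Compute $c^+=q(c)$ and
\[
v=(c-c^+)/\lambda+\nabla f(c^+)-\nabla f(c).
\]
If $\|v\|\le\epsilon$, output $(c^+,v)$ and stop. Otherwise replace $c$ by $c^+$.
\step{Step 4.} Double $N$ and go to Step 1.
\hrul

\begin{remark}\label{rem:alg}
In Step 3 we have $v\in\partial\phi(c^+)$, so the output is always an $\epsilon$-approximate solution. The value $\phi(c)$ never increases, and neither $\gamma$ nor $\delta$ is an input. Every radius $r_j$, $j\ge1$, used in Step 2 satisfies
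\begin{equation}\label{eq:radii}
2^{-j}D\ge r_j>\bar r/3\ge N\lambda\epsilon/4\ge64\lambda\epsilon .
\end{equation}
This and the choice of $I$ show that all calls to Ball have admissible inputs. We call one pass through Steps 1--3 a \emph{round}. A round calls Ball $\Oh(\log(2+\kappa))$ times. Since $N\ge\sqrt\kappa$, its expected cost, given the past, is $\Oh(N)$ oracle calls.
\end{remark}

The next proposition shows the scope of \eqref{eq:pc}.

\begin{proposition}\label{prop:examples}
Every instance of \eqref{eq:P} is $(1,\underline mD^2/2)$-pseudoconvex, and every convex $\phi$ is $1$-pseudoconvex. If $h$ is the indicator function of $X$, then $\phi$ is $\gamma$-pseudoconvex in each of the following cases.
\begin{itemize}
\item[(i)] $f=f_1/f_2$, where $f_1\ge0$ is convex, $f_2>0$ is concave, both are differentiable, and $\gamma=\min_Xf_2/\max_Xf_2$.
\item[(ii)] $f$ is quasiconvex and $C^1$ on $\R^n$, has no critical point in $X$, and
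\[
\gamma=\min_X\|\nabla f\|\Big/\max_{X+B(0,D)}\|\nabla f\|.
\]
\end{itemize}
\end{proposition}
\begin{proof}
For $v\in\partial\phi(y)$ we have $\phi(u)\ge\phi(y)+\ip v{u-y}-\frac{\underline m}2\|u-y\|^2$, which gives the first claim. It also gives $\phi'(y;u-y)\ge\ip v{u-y}$, and hence the second.

If $h$ is an indicator function, then $\ip v{y-u}\ge\ip{\nabla f(y)}{y-u}$. Let $f(u)\le f(y)$. In case (i), the convex function $f_1-f(y)f_2$ vanishes at $y$ and has gradient $f_2(y)\nabla f(y)$ there. Hence $f_2(y)\ip{\nabla f(y)}{y-u}\ge f_2(u)[f(y)-f(u)]$.

Case (ii) follows from a standard argument for normalized gradient methods (cf.\ \cite[Section 3.2]{Nes04}). Let $d=\nabla f(y)/\|\nabla f(y)\|$ and $s=\ip d{y-u}$. By quasiconvexity, $s\in[0,D]$ and $f(u+s'd)>f(y)$ for all $s'>s$. Therefore
\[
f(y)-f(u)\le f(u+sd)-f(u)\le s\max_{X+B(0,D)}\|\nabla f\|,
\]
while $\ip{\nabla f(y)}{y-u}=s\|\nabla f(y)\|$.
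\end{proof}

\section{Technical Preliminaries}\label{sec:prelim}

The function $\phi(\cdot)+\|\cdot-y\|^2/(2\lambda)$ is strongly convex. Denote its minimizer by $p(y)$ and its minimum by $M(y)$, and let $g(y)=(y-p(y))/\lambda$.

\begin{proposition}\label{prop:prox}
The map $p$ is $\frac87$-Lipschitz, and $M$ is $C^1$ with $\nabla M(y)=g(y)\in\partial\phi(p(y))$. Moreover, with $s=\|y-p(y)\|$,
\[
\E\,\hat p(y)=p(y),\qquad\|\hat p(y)-p(y)\|\le\frac s2,\qquad\|q(y)-p(y)\|\le\frac s8,\qquad\phi(q(y))\le M(y).
\]
\end{proposition}
\begin{proof}
The optimality condition for $p=p(y)$ is $g(y)\in\partial\phi(p)$, that is, $p=\prox_{\lambda h}(y-\lambda\nabla f(p))$. Hence $\|p(y)-p(y')\|\le\|y-y'\|+\frac18\|p(y)-p(y')\|$. Using $p(y)$ as a candidate in $M(y')$ gives
\[
M(y')\le M(y)+\ip{g(y)}{y'-y}+\|y'-y\|^2/(2\lambda).
\]
Exchanging $y$ and $y'$, and using the continuity of $g$, we get $\nabla M=g$.

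Since $p\in\Omega$, we have $\|w_0-p\|\le s$. The fixed point equation then gives $\|w_j-p\|\le8^{-j}s$. Thus $\E\,\hat p(y)=w_1+\sum_{j\ge1}(w_{j+1}-w_j)=p$, and
\[
\|\hat p(y)-p\|\le\frac s8+\frac{9s}8\sum_{j\ge1}4^{-j}=\frac s2 .
\]
Finally, $w_1$ minimizes $\Phi(w)=\ell_f(w;w_0)+h(w)+4L\|w-y\|^2$. Also $\|w_1-w_0\|\le\|w_1-y\|$ and $\|w_1-y\|\ge7s/8$. By \eqref{eq:smooth},
\[
\phi(w_1)\le\Phi(w_1)-\tfrac72L\|w_1-y\|^2\le\Phi(p)-2Ls^2\le M(y)+\tfrac L2s^2-2Ls^2\le M(y).\qedhere
\]
\end{proof}

In particular, throughout Algorithm SB,
\begin{equation}\label{eq:initgap}
\phi(c)\le M(y_{\rm in})\le\phi^*+4LD^2.
\end{equation}

The analysis tracks the \emph{local gap}
\[
\Delta(c,r)=\phi(c)-\min_{B(c,r)}\phi\qquad(c\in X,\ r>0).
\]
The following three facts about it hold for every instance of \eqref{eq:P}. The first says that one approximate minimization over a ball nearly halves both the radius and the local gap.

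\begin{proposition}\label{prop:halve}
Let $\Delta(c,(2+\eta)r)\le H$, $\|w-c\|\le(1+\eta)r$ and $\phi(w)\le\min_{B(c,r)}\phi+\tau'$, where $\eta,\tau'\ge0$. Put $c'=w$ if $\phi(w)\le\phi(c)-H/2$, and $c'=c$ otherwise. Then $\Delta(c',r)\le H/2+\tau'$.
\end{proposition}
\begin{proof}
In the first case, $B(w,r)\subseteq B(c,(2+\eta)r)$, so $\phi\ge\phi(c)-H\ge\phi(w)-H/2$ on $B(w,r)$. In the second case, $\phi\ge\phi(w)-\tau'>\phi(c)-H/2-\tau'$ on $B(c,r)$.
\end{proof}

\begin{proposition}\label{prop:stay}
If $\Delta(c,2r)\le H$ and $32\lambda H\le r^2$, then $\phi(p(y))\ge\phi(c)-H$ for all $y\in B(c,3r/2)$.
\end{proposition}
\begin{proof}
By convexity of the proximal objective, $\phi(w)+\|w-c\|^2/(2\lambda)\le\phi(c)$ for all $w$ on the segment $[c,p(c)]$. If $\|p(c)-c\|>r/4$, some such $w$ has $r/4<\|w-c\|\le2r$. This forces $H>r^2/(32\lambda)$, a contradiction. Hence $\|p(y)-c\|\le\frac87\cdot\frac{3r}2+\frac r4<2r$, and the claim follows.
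\end{proof}

\begin{proposition}\label{prop:finish}
Suppose that at the start of Step 3 of Algorithm SB we have $\Delta(c,r)\le\epsilon r/2$ for some $r\in(0,\bar r]$. Then the algorithm stops during that step.
\end{proposition}
\begin{proof}
Consider one repetition, and let $s=\|c^+-c\|$. The inclusion $(c-c^+)/\lambda-\nabla f(c)\in\partial h(c^+)$ gives
\[
\ip{\nabla f(c)}{c^+-c}+h(c^+)-h(c)\le-8Ls^2.
\]
If the algorithm does not stop, then $9Ls\ge\|v\|>\epsilon$. By \eqref{eq:smooth} and the convexity of $h$, for $\alpha\in[0,1]$,
\[
\phi(c+\alpha(c^+-c))\le\phi(c)-\tfrac{15}2L\alpha s^2\le\phi(c)-\tfrac56\epsilon\,\alpha s .
\]
So $N$ unsuccessful repetitions trace a polygonal path of length greater than $\bar r$. Its point at arclength $r$ is within distance $r$ of the start, and its value is lower by at least $\frac56\epsilon r$. This contradicts the hypothesis.
\end{proof}

\section{Complexity of Algorithm SB -- Upper and Lower Bounds}\label{sec:main}

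The key estimate says that Ball competes at an accelerated rate with any point $u$ of the ball. Since $u$ need not be a global minimizer, the procedure may meet points below the level of $u$, where \eqref{eq:pc} gives no information. We handle these points by a stopping time.

\begin{lemma}\label{lem:key}
Let $\phi$ be $(\gamma,\delta)$-pseudoconvex, $u\in X\cap B(c,r)$ and $H\ge\tau$. Suppose that $\phi(p(y))\ge\phi(c)-H$ for all $y\in B(c,r+\rho)$. Then the output $w$ of \textup{Ball}$(c,r,\rho,\tau,K)$ satisfies
\begin{equation}\label{eq:key}
\Pr\big(\phi(w)>\phi(u)+\delta+\tau\big)\le\frac{192\,Hr}{\gamma K\tau\sqrt{\lambda\tau}}+\frac{36K\lambda H}{\rho^2}.
\end{equation}
If $r\ge3D$, the second term can be omitted.
\end{lemma}
\begin{proof}
Write $p_k=p(y_k)$, $g_k=g(y_k)$, $G_k=\lambda\|g_k\|^2$ and $\mu=9\theta^2/\lambda$. Define
\[
V_0=\phi(c)+\tfrac\mu2\|c-u\|^2,\qquad V_{k+1}=\phi(p_k)+\tfrac18G_k+\tfrac\mu2\|z_{k+1}-u\|^2 .
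\]
We have $M(c)\le\phi(c)$. By Proposition \ref{prop:prox},
\[
M(x_{k+1})\le\phi(p_k)+\|x_{k+1}-p_k\|^2/(2\lambda)\le\phi(p_k)+G_k/8.
\]
Hence $V_k\ge M(x_k)+\frac\mu2\|z_k-u\|^2$ for all $k$. The same proposition gives $\|x_{k+1}-y_k\|^2\le\frac94\lambda G_k$. Since $u\in B(c,r)$, it follows that
\[
\tfrac\mu2\|z_{k+1}-u\|^2\le\tfrac\mu2\|z_k-u\|^2+\tfrac\theta\lambda\ip{x_{k+1}-y_k}{z_k-u}+\tfrac18G_k .
\]
Together with $\phi(p_k)=M(y_k)-G_k/2$, this yields
\[
V_{k+1}-V_k\le M(y_k)-M(x_k)-\tfrac14G_k+\tfrac\theta\lambda\ip{x_{k+1}-y_k}{z_k-u}.
\]
Let $\E_k$ denote expectation given the iterations before $k$. By unbiasedness, the last term has conditional mean $-\theta\,\E_k\ip{g_k}{z_k-u}$. Applying \eqref{eq:exp} to $\varphi(t)=M(z_k+e^{-t}(x_k-z_k))$ gives $\E_kM(y_k)-M(x_k)=\theta\,\E_k\ip{g_k}{z_k-y_k}$. Therefore
\begin{equation}\label{eq:drift}
\E_k[V_{k+1}-V_k]\le-\E_kQ_k,\qquad Q_k:=\theta\ip{g_k}{y_k-u}+\tfrac14G_k .
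\end{equation}

In every executed iteration we have $y_k\in B(c,r+\rho)$. Thus $\|y_k-u\|\le3r$, and
\begin{equation}\label{eq:Qall}
Q_k\ge\tfrac14G_k-\tfrac1{16}\sqrt{\tau G_k}\ge\tfrac18G_k-\tfrac1{128}\tau .
\end{equation}
Call iteration $k$ a \emph{hit} if $M(y_k)\le\phi(u)+\delta+\tau$, and a \emph{miss} otherwise. We claim that at a miss
\begin{equation}\label{eq:Qmiss}
Q_k\ge\tfrac18G_k+\tfrac12\gamma\theta\tau .
\end{equation}
If $G_k\ge\tau$, the first inequality in \eqref{eq:Qall} gives $Q_k\ge G_k/8+\tau/16$, which suffices because $\theta\le1/48$. If $G_k<\tau$, then $\phi(p_k)>\phi(u)+\delta+\tau/2$. In that case \eqref{eq:pc} gives $\ip{g_k}{y_k-u}\ge\ip{g_k}{p_k-u}\ge\gamma\tau/2$, and \eqref{eq:Qmiss} follows.

Let $S\le K$ be the number of iterations up to and including the first hit or abort, with $S=K$ if there is none. Let $S'$ be the number of misses among them. The event $\{S>k\}$ depends only on the iterations before $k$. Also $V_0\le\phi(c)+\tau/512$ and $V_S\ge\phi(p_{S-1})\ge\phi(c)-H$. Summing \eqref{eq:drift} therefore gives $\E\sum_{k<S}Q_k\le H+\tau/512$. At most one of these iterations is a hit, so \eqref{eq:Qall} and \eqref{eq:Qmiss} imply
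\begin{equation}\label{eq:budget}
\tfrac18\,\E\sum_{k<S}G_k+\tfrac12\gamma\theta\tau\,\E S'\le2H .
\end{equation}

If some iteration $k$ is a hit and does not abort, then $\phi(w)\le\phi(q_k)\le M(y_k)\le\phi(u)+\delta+\tau$. So the event in \eqref{eq:key} requires $S'=K$ or an abort at iteration $S-1$. By \eqref{eq:budget} and Markov's inequality, $\Pr(S'=K)\le4H/(\gamma\theta\tau K)$. This is the first term of \eqref{eq:key}.

The point $y_k$ is no farther from $B(c,r)$ than $x_k$ is. Both $x_{k+1}$ and $q_k$ are within $\frac32\sqrt{\lambda G_k}$ of $y_k$. Hence an abort at iteration $S-1$ implies
\[
\rho^2<\Big(\tfrac32\sum_{k<S}\sqrt{\lambda G_k}\Big)^2\le\tfrac94K\lambda\sum_{k<S}G_k .
\]
By \eqref{eq:budget}, this has probability at most $36K\lambda H/\rho^2$.

Finally, let $r\ge3D$. If $x_k\in B(c,r)$, then $y_k\in B(c,r)$ and $\|x_{k+1}-c\|\le D+(r+D)/2\le r$. Since also $q_k\in X$, no abort occurs.
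\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\kappa=LD/\epsilon$. On every instance of \eqref{eq:P}, Algorithm SB outputs an $\epsilon$-approximate solution after $\Oh(1+\kappa^2)$ oracle calls in expectation. If $\phi$ is $(\gamma,\delta)$-pseudoconvex, the expected number of calls is also
\[
\Oh\Big(1+\min\Big\{\frac{\sqrt\kappa}\gamma,\ \Big(\frac\kappa\gamma\Big)^{2/3}\Big\}+\frac{L\delta}{\epsilon^2}\Big).
\]
\end{theorem}
\begin{proof}
If $N\ge72\kappa^2$, then \eqref{eq:initgap} gives $\Delta(c,\bar r)\le4LD^2\le\epsilon\bar r/2$. By Proposition \ref{prop:finish}, the round is the last. The first claim now follows from Remark \ref{rem:alg}.

Let $\phi$ be $(\gamma,\delta)$-pseudoconvex. Consider a round with $N\ge216L\delta/\epsilon^2$, that is, with $\delta\le\epsilon\bar r/24$. All probabilities are conditional on the earlier rounds.

\emph{The operation Reduce.} Let $\xi\ge2\delta$. Suppose that $\phi(c)-\phi^*\le2^i\xi$ before the call with index $i$. For $i=I$ this holds by \eqref{eq:initgap}. Apply Lemma \ref{lem:key} with $u$ a global minimizer and $H=2^i\xi$. After the call, the gap is at most $\delta+2^{i-2}\xi\le2^{i-1}\xi$, except with probability $\Oh\big(i^22^{-i/2}D\sqrt{L/\xi}/(\gamma N)\big)$. Summing over $i$, we find that Reduce$(\xi,N)$ ends with $\phi(c)-\phi^*\le\xi$, except with probability
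\begin{equation}\label{eq:reduce}
\Oh\Big(\frac{D\sqrt{L/\xi}}{\gamma N}\Big).
\end{equation}
Take $\xi=\epsilon\bar r/2$ and use Proposition \ref{prop:finish}. The round then fails to stop with probability
\begin{equation}\label{eq:fail1}
\Oh\big(\kappa/(\gamma N^{3/2})\big).
\end{equation}

\emph{The shrinking balls.} We show that the round also fails to stop with probability at most
\begin{equation}\label{eq:fail2}
\tfrac1{16}+\Oh\big(\sqrt\kappa/(\gamma N)\big).
\end{equation}
If $\bar r\ge D$, then $N\ge9\kappa$ and this follows from \eqref{eq:fail1}. So let $\bar r<D$. Then $\epsilon D/8\ge2\delta$. By \eqref{eq:reduce}, Step 2 starts with $\Delta(c,r_0)\le H_0$, except with probability $\Oh(\sqrt\kappa/(\gamma N))$.

Since $\sum_i\eta_i\le1/50$, we have $2^{-j}D=r_j\prod_{i\le j}(1+\eta_i/2)\le\frac32r_j$. Unrolling the recursion for $H_j$ and using \eqref{eq:radii} gives
\begin{equation}\label{eq:Hj}
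H_j\le2^{-j}\epsilon D\Big(\frac18+\frac1{50}\Big)+\frac{\epsilon\bar r}{12}\le\frac{\epsilon r_j}4+\frac{\epsilon r_j}4=\frac{\epsilon r_j}2 .
\end{equation}
The bound $H_0\le\epsilon r_0/2$ is immediate.

Suppose that stage $j$ starts with $\Delta(c,r_{j-1})\le H_{j-1}$, and put $H=2\epsilon r_j$. By \eqref{eq:Hj} and \eqref{eq:radii}, $\Delta(c,2r_j)\le H$ and $32\lambda H\le r_j^2$. Proposition \ref{prop:stay} thus allows us to apply Lemma \ref{lem:key}, with $u$ a minimizer of $\phi$ on $B(c,r_j)$. We obtain $\phi(w)\le\phi(u)+\delta+\eta_j\epsilon r_j$, except with probability
\[
\frac{384}{\gamma N\eta_j^{11/2}}\sqrt{\frac{r_j}{\lambda\epsilon}}+\frac{72(\eta_j^4N+1)\lambda\epsilon}{\eta_j^2r_j}
\ \le\ 288\eta_j^2+\frac{672\sqrt{8\kappa}}{\gamma N}\,2^{-j/2}\eta_j^{-11/2}.
\]
Here we used $\lambda\epsilon/r_j\le4/N$ and $1\le r_j/(\lambda\epsilon)\le8\kappa2^{-j}$. Outside this exceptional event, Proposition \ref{prop:halve} shows that the stage ends with $\Delta(c,r_j)\le H_j$.

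Now $288\sum_j\eta_j^2<1/16$, and $\sum_j2^{-j/2}\eta_j^{-11/2}$ is an absolute constant. So the exceptional probabilities add up to at most \eqref{eq:fail2}. If no exception occurs, the last stage ends with $r_j\le\bar r$ and $\Delta(c,r_j)\le\epsilon r_j/2$. The algorithm then stops, by Proposition \ref{prop:finish}.

\emph{The total cost.} By \eqref{eq:fail1} and \eqref{eq:fail2}, there is a number $N^*$, of the order stated in the theorem, such that each round with $N\ge N^*$ stops with probability at least $3/4$. We may take $N^*$ to be at least the initial value of $N$. The expected cost is then $\Oh(N^*)\big(1+\sum_{l\ge0}2^l4^{-l}\big)=\Oh(N^*)$.
\end{proof}

\begin{remark}
The algorithm of \cite{Sim} does not need $D$, and we can dispense with it too. For $l=8,9,\dots$, take each $i\ge1$ with $N=\lfloor2^l/i^2\rfloor\ge256$. Run two rounds with this $N$, using in place of $D$ the guesses $D'$ given by $LD'/\epsilon=N^2/4^i$ and $LD'/\epsilon=N^{3/2}/2^i$. Level $l$ has expected cost $\Oh(2^l)$, and wrong guesses do not increase $\phi(c)$.

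Fix the least $i$ for which $2^i\gamma$ exceeds a suitable absolute constant. By \eqref{eq:fail1} and \eqref{eq:fail2}, a round with this $i$ stops with probability at least $3/4$ once $D'\ge D$ and $N\ge216L\delta/\epsilon^2$. Hence the second bound in Theorem \ref{thm:main} grows by a factor $i^2=\Oh(\log^2(2/\gamma))$, which does not depend on $\epsilon$. The first bound is unchanged.
\end{remark}

\begin{remark}
Alternating Algorithm SB with another method gives the bounds of both, at the price of a factor two. In particular, the deterministic guarantees of \cite{Sim} can be retained. For an arbitrary instance, Proposition \ref{prop:examples} and Theorem \ref{thm:main} give $\Oh(1+\sqrt\kappa+L\underline mD^2/\epsilon^2)$. We claim no improvement over \cite{Kong,LOZ} in the dependence on $\underline m$.
\end{remark}

\subsection{Further Discussions: A Matching Lower Bound}\label{subsec:lower}

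We now consider randomized algorithms that know $L$, $D$, $\epsilon$ and $\gamma$, and that access $f$ and $h$ only through oracle calls.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,\kappa_0>0$ with the following property. Let $\kappa=LD/\epsilon\ge\kappa_0$ and $\gamma\in(0,1]$, and let $n$ be large enough in terms of $\kappa$. Suppose that a randomized algorithm makes at most
\[
c_0\min\Big\{\frac{\sqrt\kappa}\gamma,\ \Big(\frac\kappa\gamma\Big)^{2/3},\ \frac{\kappa^2}{\ln^2\kappa}\Big\}
\]
oracle calls. Then there is a $\gamma$-pseudoconvex instance of \eqref{eq:P}, with $\Omega=\R^n$ and $y_{\rm in}=0$, on which it fails to output an $\epsilon$-approximate solution with probability at least $1/2$.
\end{theorem}

By truncation, the same order bounds from below the expected cost of any algorithm that is always correct.

To build the instance, fix an integer $T\ge2$ and a power of two $A$ with $1\le A\le T$. Let
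\[
\mathcal P=\{x\in\R^{2T}:\ x_j\ge-\tfrac14\text{ for all }j,\ \ x_j\le x_i+1\text{ for all }i<j\},\qquad\psi(t)=\int_{-\infty}^t\min\{A,2e^s\}\,ds .
\]
Note that $0<\psi(t)\le2e^t$ and that $\ln\psi'$ is $1$-Lipschitz. For a \emph{scale} $a\in\{1,2,4,\dots,A\}$ and an index $a\le i\le2T$, let $\bar x_{i,a}$ be the mean of $x_{i-a+1},\dots,x_i$. Define
\[
F_{i,a}(x)=-4i-a-\psi(\bar x_{i,a}-2\ln a),\qquad F(x)=\max\Big\{-4T,\ \max_{i,a}F_{i,a}(x)\Big\}.
\]
The piece $(i,a)$ is \emph{active} at $x$ if $F_{i,a}(x)=F(x)$, which forces $i<T$. Its \emph{slope} is $\sigma=\psi'(\bar x_{i,a}-2\ln a)$.

A single piece can be very concave. However, before its curvature becomes large, it is overtaken by a piece that averages twice as many coordinates.

\begin{proposition}\label{prop:F}
Let $x\in\mathcal P$.
\begin{itemize}
\item[(i)] The slope of every active piece $(i,a)$ satisfies $a/20\le\sigma\le20a$.
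\item[(ii)] The function $F+80\|\cdot\|^2$ is convex on $\mathcal P$.
\item[(iii)] If $F(x)>-4T$, there is a feasible direction $d$ for $\mathcal P$ at $x$ with $\|d\|\le11+3\sqrt T/A$ such that $\ip{\nabla F_{i,a}(x)}d\le-1/8$ for all active pieces.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Let $t=\bar x_{i,a}-2\ln a$. If $a=A$, then $\sigma\le a$. Otherwise we use $F_{i+a,2a}(x)\le F_{i,a}(x)$ and $\bar x_{i+a,2a}\le\bar x_{i,a}+1$ to get
\[
5a\ge\psi(t)-\psi(t+1-\ln4)\ge(1-e/4)\sigma\ge\sigma/4 .
\]
If $a=1$, then $\sigma\ge1$ because $x_i\ge-1/4$. Otherwise we use $F_{i,a/2}(x)\le F_{i,a}(x)$ and $\bar x_{i,a/2}\le\bar x_{i,a}+1$ to get
\[
a/2\le\psi(t+1+\ln4)-\psi(t)\le(4e-1)\sigma\le10\sigma .
\]

(ii) The gradient of $\bar x_{i,a}$ has squared norm $1/a$, and $0\le\psi''\le\psi'$ almost everywhere. By (i), the gradient of a piece active at $x$ is $21$-Lipschitz near $x$. The same is trivially true of the constant $-4T$. Hence, near each $x\in\mathcal P$, the function $F+80\|\cdot\|^2$ has an affine minorant that touches it at $x$.

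This implies convexity on every segment in $\mathcal P$. Otherwise, the function minus some chord would have a positive interior maximum. At the leftmost maximizer the touching minorant of this difference would be constant, producing a maximizer farther to the left.

(iii) Let $k$ be the largest index $i$ of an active piece. Put $d_j=e^{-x_j/3}+1/A$ for $j\le k$ and $d_j=0$ for $j>k$. Then $d\ge0$, and $d_j\le d_i$ whenever $i<j$ and $x_j=x_i+1$. So $d$ is feasible.

For an active piece, $\ip{\nabla F_{i,a}(x)}d=-\sigma\bar d_{i,a}$. If $\sigma=A$, this is at most $-1$. Otherwise $\sigma=2e^{\bar x_{i,a}}/a^2$, and Jensen's inequality and (i) give
\[
\sigma\bar d_{i,a}\ge\sigma e^{-\bar x_{i,a}/3}\ge(\sigma/a)^{2/3}\ge1/8 .
\]

It remains to bound $\|d\|$. Let $j\le k$ and $l=k-j+1$. If $l\ge2$, let $a$ be the largest scale with $a\le l/2$. We have $F_{j+a-1,a}(x)\le F(x)\le-4k$ and $\bar x_{j+a-1,a}\le x_j+1$. Hence
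\[
2e^{x_j+1}/a^2\ge4l-5a\ge3a,
\]
so $e^{-x_j/3}\le2/a$. Since $a=A$ or $a>l/4$, we get $d_j\le8/l+3/A$. This also holds for $l=1$. Therefore $\|d\|\le8\pi/\sqrt6+3\sqrt T/A$.
\end{proof}

Let $x^\circ\in\mathcal P$ have all coordinates equal to $3\ln A+4T/A$. Then $F(x^\circ)=-4T$. Put $R=2\|x^\circ\|$. For a matrix $U=[u_1,\dots,u_{2T}]$ with orthonormal columns in $\R^n$, define
\[
X=\{y:\|y\|\le R,\ U^\top y\in\mathcal P\},\qquad f(y)=-80\|y\|^2,\qquad h(y)=F(U^\top y)+80\|y\|^2\quad(y\in X),
\]
with $h=+\infty$ outside $X$. By Proposition \ref{prop:F}(ii), this is an instance of \eqref{eq:P} with Lipschitz constant $160$ and diameter at most $2R$.

The function $F$ is a finite maximum of $C^1$ functions, and $0$ is an interior point of $X$. So the elements of $\partial\phi(y)$ are exactly the vectors
\begin{equation}\label{eq:subdiff}
v=U(b+\omega)+\nu y
\end{equation}
of the following form. With $x=U^\top y$, the vector $b$ is a convex combination of the gradients at $x$ of the functions attaining the maximum in $F$. The vector $\omega$ is normal to $\mathcal P$ at $x$. Finally $\nu\ge0$, with $\nu=0$ unless $\|y\|=R$.

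\begin{proposition}\label{prop:instance}
The function $\phi$ is $\frac1{20A}$-pseudoconvex, and it is convex if $A=1$. If $y\in X$ and $\phi(y)>-4T$, then every $v\in\partial\phi(y)$ satisfies
\[
\|v\|>\epsilon_0:=\frac1{400(1+\sqrt T/A)} .
\]
\end{proposition}
\begin{proof}
If $A=1$, all pieces are affine on $\mathcal P$. For general $A$, let $y,y'\in X$ with $s=\phi(y)-\phi(y')\ge0$, and put $x=U^\top y$ and $x'=U^\top y'$. A piece active at $x$ satisfies $F_{i,a}(x)-F_{i,a}(x')\ge s$. Since $\psi$ is strictly increasing and $A$-Lipschitz, $\bar x'_{i,a}-\bar x_{i,a}\ge s/A$. Hence
\[
\ip{\nabla F_{i,a}(x)}{x-x'}\ge\sigma s/A\ge s/(20A).
\]
If the constant $-4T$ attains the maximum at $x$, then $s=0$, and its zero gradient satisfies the same bound. The normal terms in \eqref{eq:subdiff} contribute nonnegatively to $\ip v{y-y'}$. This proves pseudoconvexity.

Now let $\phi(y)>-4T$, and write $v_0=U(b+\omega)\in\partial\phi(y)$. Proposition \ref{prop:F}(iii) gives $\ip{v_0}{Ud}\le-1/8$, so $\|v_0\|\ge1/(8\|d\|)$. Pseudoconvexity gives $\ip{v_0}{y-Ux^\circ}\ge0$. If $\nu>0$, it follows that
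\[
\tfrac32R\|v\|\ge\ip v{y-Ux^\circ}\ge\tfrac12\nu R^2 .
\]
In all cases $\|v_0\|\le\|v\|+\nu R\le4\|v\|$. Thus $\|v\|\ge1/(32\|d\|)>\epsilon_0$.
\end{proof}

Next we show that a typical oracle call reveals at most one new column of $U$. Let $\zeta=1/(16R)$ and $1\le k<T$. Write $y^\perp$ for the component of $y$ orthogonal to $u_1,\dots,u_{k-1}$. Call $y$ \emph{$k$-blind} if $|\ip{u_j}y|\le\zeta\|y^\perp\|$ for all $j\ge k$.

\begin{proposition}\label{prop:blind}
Let $y$ be $k$-blind. Then $\phi(y)>-4T$. Moreover, let $U'$ have orthonormal columns, the first $k$ equal to those of $U$ and the others orthogonal to $y$. Then, for every $t>0$, the instances defined by $U$ and $U'$ give the same answer to the call $(y,t)$.
\end{proposition}
\begin{proof}
Consider any $x$ with
\begin{equation}\label{eq:tail}
-\tfrac18\le x_j\le\tfrac14\qquad\text{for all }j\ge k .
\end{equation}
Then $F_{k,1}(x)\ge-4k-1-2e^{1/4}>-4(k+1)$. So neither the constant $-4T$ nor a piece with $i>k$ attains the maximum in $F$. If also $x_i\ge-1/4$ for $i<k$, then all constraints of $\mathcal P$ that involve an index $j\ge k$ are strict. Hence membership in $\mathcal P$, the value of $F$, the active pieces and, for $x\in\mathcal P$, the tight constraints depend only on $x_1,\dots,x_k$.

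If $\|y\|\le R$, both $U^\top y$ and $U'^\top y$ satisfy \eqref{eq:tail}. If $\|y\|>R$, then $h(y)=+\infty$ in both instances. This proves the claims about function values.

Now let $w=\prox_{th}(y)$ for the matrix $U$, and let $x=U^\top w$. By \eqref{eq:subdiff}, the optimality condition is $(160+\nu+1/t)w=y/t-U(b+\omega)$. We write it as
\begin{equation}\label{eq:kkt}
w=\alpha y-\beta U(b+\omega),\qquad\alpha>0,\quad0<\beta\le1/160 .
\end{equation}
Since $2T\zeta^2\le3/4$, the component of $y$ orthogonal to all columns of $U$ has norm at least $\|y^\perp\|/2$. As $\|w\|\le R$, we get $\alpha\|y^\perp\|\le2R$. Thus $\alpha|\ip{u_j}y|\le1/8$ for $j\ge k$. Proposition \ref{prop:F}(i) gives $-20\le b_j\le0$. Consequently
\begin{equation}\label{eq:xj}
-\tfrac18-\beta\omega_j\le x_j\le\tfrac14-\beta\omega_j\qquad(j\ge k).
\end{equation}

Let $j$ maximize $x_j$ over $j\ge k$, and suppose that $x_j>1/4$. Then the constraint $x_j\ge-1/4$ is strict, and so is $x_{j'}\le x_j+1$ for every $j'>j$. Hence $\omega_j\ge0$, contrary to \eqref{eq:xj}. So $x_j\le1/4$ for all $j\ge k$. Every constraint $x_j\le x_i+1$ with $j\ge k$ is then strict, which gives $\omega_j\le0$ for $j\ge k$. By \eqref{eq:xj}, $x$ satisfies \eqref{eq:tail}.

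It follows that $b_j=\omega_j=0$ for $j>k$, so $w$ lies in the span of $y,u_1,\dots,u_k$. Hence $U'^\top w=(x_1,\dots,x_k,0,\dots,0)$. This point has the same active pieces and tight constraints as $x$. Therefore \eqref{eq:kkt} is also the optimality condition for $U'$, and by convexity $w$ is the resolvent for $U'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $U$ uniformly at random, and consider an algorithm that makes at most $T-2$ calls. Treat its output point as one more query. Define a modified run in which the $k$th query $y$ is answered using a matrix $U'$ as in Proposition \ref{prop:blind}, constructed by a fixed rule from $y,u_1,\dots,u_k$.

In the modified run, the $k$th query depends only on the random seed and $u_1,\dots,u_{k-1}$. Given these, each $u_j$ with $j\ge k$ is uniform on the unit sphere of the orthogonal complement of $u_1,\dots,u_{k-1}$. Hence the conditional mean of $\ip{u_j}y^2$ is at most $\|y^\perp\|^2/(n-T)$. By Markov's inequality and a union bound, the $k$th query is $k$-blind for every $k$, except with probability $2T^2/(\zeta^2(n-T))$. This is at most $1/2$ for large $n$.

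When all queries are blind, Proposition \ref{prop:blind} shows by induction that the modified run equals the true run. It also shows that the output has $\phi(y)>-4T$. By Proposition \ref{prop:instance}, the output is not an $\epsilon_0$-approximate solution. Averaging over $U$ yields a fixed instance on which the algorithm fails with probability at least $1/2$.

It remains to choose the parameters. Let $A$ be the largest power of two not exceeding $\min\{T,\max\{1,1/(20\gamma)\}\}$. Then the instance is $\gamma$-pseudoconvex, and $1/A\le2/T+40\gamma$. Its ratio of Lipschitz constant times diameter bound to tolerance is
\[
\kappa_T:=\frac{320R}{\epsilon_0}=\Oh\big(\sqrt T(\ln T+\gamma T)(1+\gamma\sqrt T)\big)=\Oh\big(\sqrt T\ln T+\gamma T^{3/2}+\gamma^2T^2\big).
\]
Let $T$ be the integer part of $2c_0$ times the minimum in the theorem. For small $c_0$ we have $\kappa_T\le\kappa$. For large $\kappa_0$, the permitted number of calls is at most $T-2$.

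Finally, rescale the variable and the function values so that the Lipschitz constant becomes $L$ and the diameter bound becomes $D$. This preserves $\gamma$-pseudoconvexity and the oracle model. It turns $\epsilon_0$ into $LD/\kappa_T\ge\epsilon$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The optimal convex complexity $\Oh(\epsilon^{-1/2})$ for approximate stationarity extends to all $\gamma$-pseudoconvex composite problems. One algorithm attains it without knowing $\gamma$ and keeps the bound $\Oh(\epsilon^{-2})$ on arbitrary instances. By Theorems \ref{thm:main} and \ref{thm:lower}, the dimension-free complexity of the class is $\Theta(\sqrt\kappa/\gamma)$ for $\gamma\ge\kappa^{-1/2}$ and $\Theta((\kappa/\gamma)^{2/3})$ for $\kappa^{-2}\ln^3\kappa\le\gamma\le\kappa^{-1/2}$. For smaller $\gamma$ it lies between the orders $\kappa^2/\ln^2\kappa$ and $\kappa^2$.

Our absolute constants are large, and we have not tried to make the method practical. We do not know whether a deterministic algorithm can match Theorem \ref{thm:main}. Since the lower bound treats $h$ as a black box, we also leave open whether the dependence on $\gamma$ can be improved when $h$ is given explicitly.

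\end{document}
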